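\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{domaincore}[theorem]{Domain}
\newenvironment{domain}{\begin{domaincore}\rm}{$\Box$\end{domaincore}}
\newenvironment{pf}{\noindent\textbf{Proof.}}{$\Box$\vspace{1mm}}

\newcommand{\init}{\mathsf{init}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\src}{\mathsf{from}}
\newcommand{\dst}{\mathsf{to}}
\newcommand{\mout}{\mathsf{out}}
\newcommand{\mback}{\mathsf{back}}
\newcommand{\wrap}{\mathsf{wrap}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\restrict}{\upharpoonright}

\begin{document}

\title{Macros and Dead Ends}
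\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a domain-independent planning algorithm that computes macros on the fly and copes with irreversible actions. It runs in polynomial time, even when all plans are exponentially long, provided that the strongly connected components of the causal graph have bounded size and the \emph{dead-end width} is bounded. The latter condition says, roughly, that fatal choices are exposed by a local consistency test. We prove that it holds for every Hanoi-like puzzle with a fixed finite set of positions and rules, where the pieces are ordered by size and are obstructed only by smaller pieces. We also prove, without complexity assumptions, that no other sets of causal graphs admit such a result when variable domains are unbounded, and that the exponent must grow linearly with the width.
\end{abstract}

\section{Introduction}

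Macros allow a planner to describe an exponentially long plan in polynomial time~\cite{gj08,j09}. Chen and Gim\'enez~\cite{cg08} computed them on the fly, for the current state, and obtained a domain-independent tractable class containing \emph{Blocksworld-arm} and \emph{Towers of Hanoi}. Their aim was to identify the structure that makes such domains easy. Their membership proofs, however, treat one domain at a time, and their algorithm is designed for situations where any improvement of the current state is safe.

In this paper we study domains where actions may be impossible to undo, and where a wrong step can lose the goal. Such planning is PSPACE-complete even if the causal graph is acyclic~\cite{jjl14}. We show that, for acyclic causal graphs, \emph{simple dead ends imply succinct plans}. From this we obtain a tractable class, and a single proof that it contains an infinite family of puzzles.

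\paragraph{The algorithm.}
Suppose that the causal graph is acyclic. Number the variables so that each action changes one variable and has preconditions only on that variable and on earlier ones. Around the current state there is a product set of mutually reachable states, and known techniques give small macros for moving inside it. The difficulty lies in leaving this set, since a solution may pass through exponentially many such sets.

Our algorithm follows one rule: among the ways of leaving that keep the goal reachable, take one that changes the \emph{earliest} variable. It then recomputes its macros.

To see why this helps, suppose that the algorithm changes a late variable in one round and an early variable in the next. The early change was already available in the first of these rounds, so at that time it must have been fatal. Each such event therefore exhibits a dead end. We show that the events at any one variable line up in a pattern that we call a \emph{ladder}. No single nogood, that is, no partial state all of whose extensions are dead ends, can account for two rungs of a ladder.

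\paragraph{Tractability from the structure of dead ends.}
For an arbitrary instance, let $n$ be the number of strongly connected components of the causal graph, and let $d$ be the largest number of assignments to one component. In the acyclic case these are the number of variables and the domain size. We prove the following.

\begin{itemize}
\item Every solvable instance whose ladders have length at most $\ell$ has a macro plan of size $O(n^4d^2(\ell+1))$ (Theorem~\ref{thm:ladder}). If $g$ nogoods cover the reachable dead ends, then one can take $\ell=g$.

\item Instances of dead-end width $k$ are solved, or shown to be unsolvable, in time $(nd)^{3k}$ times a polynomial in $d$ and the input size (Theorem~\ref{thm:width}). The algorithm is not told $k$.

\item Consider any fixed finite set of rules under which pieces move one at a time among finitely many positions, subject to all smaller pieces being in permitted positions. If the size order is linear, or more generally series-parallel, then the width is bounded, for all initial states and goals (Theorem~\ref{thm:puzzles}). This covers \emph{Towers of Hanoi} with any fixed number of pegs, with one-way transfers, with several kinds of discs, and with discs that wear out. The proof uses no strategy for any of these puzzles.

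\item With unbounded variable domains, bounded width guarantees macro plans of polynomial size on a set of causal graphs \emph{if and only if} its strongly connected components have bounded size (Theorem~\ref{thm:dichotomy}). An exponent linear in the width is also necessary (Theorem~\ref{thm:exponent}). Both lower bounds are unconditional.
\end{itemize}

The new class complements that of~\cite{cg08}. \emph{Blocksworld-arm} has components of unbounded size and is not covered here. The same holds for the formulation of \emph{Towers of Hanoi} in~\cite{cg08}; we use one variable per disc, recording its peg. Our plans need not be optimal.

\paragraph{Previous work.}
The closest results concern reversible planning. Williams and Nayak~\cite{wn97} and Jonsson~\cite{j09} treat acyclic causal graphs with reversible variables. Chen and Gim\'enez~\cite{cg10} show that reversible planning is tractable when the components have bounded size, and is otherwise intractable under a complexity assumption. Solvable reversible instances have no reachable dead ends, so they have width $0$ in our sense. The macros of Lemma~\ref{lem:macros} come from this line of work.

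Some irreversibility is allowed in the class 3S~\cite{jb98,gj08} and in the classes IR and AOR~\cite{j09}, through specific restrictions on the variables or on the causal graph. We do not claim to contain all of their tractable cases. The width notions of~\cite{lg12,bg24} lead to algorithms that list their plans action by action, which takes exponential time on \emph{Towers of Hanoi}. Limits on compact plan representations are studied in~\cite{bj12,bjj14}.

Our dead-end test is a backward relative of the $h^m$ heuristics~\cite{hg00}, and it detects whatever dead ends are detected by pattern databases~\cite{e01} of the same arity. Such tests, and learned nogoods~\cite{sh17}, are normally used to prune a search. Here they also bound the size of the solution. Well-quasi-orders as a source of polynomial-time algorithms are familiar from the work of Fellows and Langston~\cite{fl88}.

\section{Preliminaries}

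A planning instance $\Pi=(V,\init,\goal,A)$ has the following parts.

\begin{itemize}
\item $V$ is a finite set of variables, each with a finite domain. A \emph{state} gives a value to every variable, and a \emph{partial state} gives values to some of them. A \emph{condition} gives every variable a non-empty set of permitted values. Partial states are special conditions.

\item $\init$ is a state, and $\goal$ is a condition.

\item $A$ is a set of actions. An action $a$ has a condition $\pre(a)$ and a non-empty partial state $\post(a)$. It is applicable at the states $s$ that satisfy $\pre(a)$, and $s[a]$ is obtained by overwriting $s$ with $\post(a)$.
\end{itemize}

A \emph{plan} from $s$ is a sequence of actions that are applicable in turn.\footnote{Plans in~\cite{cg08} may skip inapplicable actions, but the macros built there require every step to be applicable. We use the strict convention throughout, including in the lower bounds.} It is a \emph{solution} if it leads from $\init$ to a state satisfying $\goal$. A state is \emph{reachable} if some plan leads to it from $\init$. It is \emph{live} if some plan leads from it to the goal, and \emph{dead} otherwise.

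A \emph{macro plan} is a list of definitions. Each defines a macro as a sequence of actions and earlier macros, and the last one expands to a solution. Its \emph{size} is the total length of the defining sequences.

\paragraph{Components.}
An action \emph{writes} the variables of its postcondition. A condition \emph{constrains} a variable if it excludes some value of it. The \emph{causal graph} has an arc $(u,v)$, for distinct $u,v\in V$, if some action writing $v$ also writes $u$ or has a precondition constraining $u$. We call its strongly connected components simply \emph{components}, and number them $1,\dots,n$ in topological order. Let $D_i$ be the set of assignments to component $i$, and let $d=\max_i|D_i|$.

Until Section~\ref{sec:lower}, we regard each component as one variable with domain $D_i$. An action $a$ writes in a single component $j=\ind(a)$, its \emph{index}, and constrains no later one. By splitting it into at most $d$ copies, we may assume that it requires one value $\src(a)\in D_j$ and produces one value $\dst(a)\in D_j$. We write $m$ for the resulting number of actions.

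For $1\le i<n$, a state can be cut into a \emph{prefix} $p\in D_1\times\dots\times D_i$ and a \emph{suffix} $q$. Write $p\leadsto p'$ if actions of index at most $i$ can take $p$ to $p'$. These actions neither constrain nor change the suffix, and no other action changes the prefix. Hence:
\begin{itemize}
\item if a plan leads from $(p,q)$ to $(p',q')$, then $p\leadsto p'$;
\item if $p\leadsto p'$, then for every $q$ a plan leads from $(p,q)$ to $(p',q)$.
\end{itemize}

\paragraph{Regions.}
A \emph{region} is a non-empty product $X=X_1\times\dots\times X_n$ with $X_i\subseteq D_i$. Preconditions and the goal are regions. A region is \emph{live} if it contains a live state, and \emph{dead} otherwise. For a region $Y\subseteq\pre(a)$, the set $Y[a]=\{t[a]:t\in Y\}$ is again a region.

The \emph{projection} of $\Pi$ onto $W\subseteq\{1,\dots,n\}$ keeps the variables in $W$ and the actions with index in $W$, and restricts all conditions to $W$. Every plan restricts to a plan of the projection. So if the restriction of a region is dead in the projection onto $W$, then the same is true for every superset of $W$, and the region itself is dead.

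\section{Macro Planning Algorithm}

We first compute macros for a given state. We then give the main loop, which takes a dead-end test as a parameter, and bound its number of rounds.

\begin{definition}
The function \texttt{compute\_macros} takes a state $s$ and returns a region $B$. It also defines, with fresh names, macros $\mout[j,u]$ and $\mback[j,u]$ for every $j$ and every $u\in B_j$.
\end{definition}

{\small
\begin{verbatim}
compute_macros(s) returns B
{
  for j = 1, ..., n  {
    call an action a of index j usable
      if pre(a)_i meets B_i for all i < j;
    G_j := the graph on D_j with an arc from(a) -> to(a)
           for each usable action a of index j;
    B_j := the strongly connected component of s_j in G_j;

    define out[j, s_j] and back[j, s_j] to be empty;
    for each arc a of a spanning tree of B_j directed away from s_j
      define out[j, to(a)] = out[j, from(a)], wrap(a);
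    for each arc a of a spanning tree of B_j directed towards s_j
      define back[j, from(a)] = wrap(a), back[j, to(a)];
  }
  return B_1 x ... x B_n;
}
\end{verbatim}
}

The arcs of each tree are processed in order of their distance from the root $s_j$. For a usable action $a$ of index $j$, we choose $c_i\in\pre(a)_i\cap B_i$ for each $i<j$, and $\wrap(a)$ abbreviates the sequence
\[
\mout[j-1,c_{j-1}],\dots,\mout[1,c_1],\ a,\ \mback[1,c_1],\dots,\mback[j-1,c_{j-1}].
\]
For $t\in B$, let $\go(t)$ be the sequence $\mout[n,t_n],\dots,\mout[1,t_1]$.

\begin{lemma}\label{lem:macros}
Let $B$ be computed from $s$.
\begin{enumerate}
\item[(a)] The definitions have total size $O(n^2d)$.
\item[(b)] For each $t\in B$, the sequence $\go(t)$ expands to a plan from $s$ to $t$. All states of $B$ are reachable from one another.
\item[(c)] If $s'_1\in B_1,\dots,s'_i\in B_i$, then the computation from $s'$ yields the same sets $B_1,\dots,B_i$ and, if $i<n$, the same graph $G_{i+1}$.
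\end{enumerate}
\end{lemma}

\begin{pf}
There are at most $2nd$ definitions, each of length at most $2n$. This gives (a).

For (b), we claim the following for all states that agree with $s$ below $j$. If variable $j$ has value $s_j$, then $\mout[j,u]$ can be executed, and its only net effect is to set that variable to $u$. If variable $j$ has value $u$, then $\mback[j,u]$ can be executed, and its only net effect is to set it to $s_j$.

Assume the claim for all smaller indices, and run $\wrap(a)$ from such a state in which variable $j$ has value $\src(a)$. When $\mout[i,c_i]$ is called, the variables below $i$ still agree with $s$. When $a$ is reached, its precondition holds. When $\mback[i,c_i]$ is called, the variables below $i$ have been restored. Thus $\wrap(a)$ just changes variable $j$ to $\dst(a)$, and the claim for $j$ follows along the two trees.

By the claim, $\go(t)$ leads from $s$ to $t$, and $\mback[1,t_1],\dots,\mback[n,t_n]$ leads back.

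Part (c) follows by induction, since $G_j$ depends only on $B_1,\dots,B_{j-1}$.
\end{pf}

The main loop needs to recognize dead regions, but only those of a special form.

\begin{definition}
A \emph{step region} is either $\{\init\}$, or a region $Y[a]$ where $Y\subseteq\pre(a)$ is a region of reachable states that are all reachable from one another. A \emph{test} accepts or rejects each region. It is \emph{exact} for $\Pi$ if it accepts every live step region and rejects every dead one.
\end{definition}

In particular, each reachable state forms a step region by itself. We call one iteration of the outer loop below a \emph{round}.

{\small
\begin{verbatim}
solve(test)
{
  s := init;  P := empty sequence;
  if(test rejects {s}) return "no plan";

  repeat  {
    B := compute_macros(s);
    if(B contains a goal state t)  {
      append go(t) to P;
      return all macro definitions, followed by P;
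    }

    E := the set of actions a such that
           pre(a) meets B,  to(a) is not in B_ind(a),
           and test accepts (B intersect pre(a))[a];
    if(E is empty) return "?";
    a := an action of least index in E;

    Y := B intersect pre(a);
    for i = 1, ..., n  {
      shrink Y_i to one value so that test still accepts Y[a];
      if(no value works) return "?";
    }
    t := the only state in Y;
    append go(t), a to P;
    s := t[a];
  }
}
\end{verbatim}
}

By Lemma~\ref{lem:macros}, the sequence $P$ always leads from $\init$ to the current state. So, whatever the test, only step regions are tested, and any macro plan returned is correct.

\paragraph{Understanding solve.}
The number of rounds is controlled by the following parameter. It is a form of the order property of model theory.

\begin{definition}
A \emph{ladder} of length $h$ at the cut $i$ consists of prefixes $p_1\leadsto p_2\leadsto\dots\leadsto p_{h+1}$ on the first $i$ variables and suffixes $q_1,\dots,q_h$ such that, for each $b\le h$, the state $(p_b,q_b)$ is reachable and live while $(p_{b+1},q_b)$ is dead. The \emph{ladder number} $\ell(\Pi)$ is the greatest length of a ladder at any cut, or $0$ if there is none.
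\end{definition}

\begin{lemma}\label{lem:cover}
In a ladder, $(p_b,q_c)$ is live if and only if $b\le c$. If the reachable dead states of $\Pi$ are covered by $g$ dead regions, then $\ell(\Pi)\le g$.
\end{lemma}

\begin{pf}
If $b\le c$, a plan leads from $(p_b,q_c)$ to the live state $(p_c,q_c)$. If $b>c$, a plan leads to $(p_b,q_c)$ from the dead state $(p_{c+1},q_c)$.

The second statement is a fooling-set argument. The states $(p_{b+1},q_b)$ are reachable and dead. A region containing two of them, with indices $b<c$, also contains $(p_{b+1},q_c)$, which is live. So each dead region contains at most one of them.
\end{pf}

\begin{theorem}\label{thm:ladder}
Let $\Pi$ be a solvable instance with ladder number $\ell$. Given an exact test, \texttt{solve} returns a macro plan of size $O(n^4d^2(\ell+1))$ within $n^2d(\ell+1)$ rounds. Each round makes at most $m+nd$ tests and takes $O(nd(m+n))$ further steps.
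\end{theorem}

\begin{pf}
We first show that the current state $s$ stays live and that the algorithm does not fail. Suppose that $s$ is live and that $B$ contains no goal state. A plan from $s$ to the goal must leave $B$, and the first action that does so belongs to $E$. So $E$ is not empty. For the chosen action $a$, the region $Y[a]$ is live by exactness. Each $Y_i$ can then be shrunk to one value while keeping $Y[a]$ live, and exactness ensures that this is what happens. The next state is therefore live.

Now consider any finite initial part of the execution. Let $s^r$ and $B^r$ be the state and region at the start of round $r$. Let $a_r$ be the action chosen in that round, and $t^r$ the state to which it is applied. Say that $r$ is a \emph{descent to $i$} if
\[
\ind(a_{r+1})=i<\ind(a_r).
\]

We claim that there are at most $\ell$ descents to each $i$. Take one such descent $r$, and cut all states after variable $i$. Let $p$ and $p'$ be the prefixes of $t^{r+1}$ and $t^{r+1}[a_{r+1}]$, and let $q$ be the suffix of $s^r$.

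The action $a_r$ changes only a variable after $i$. By Lemma~\ref{lem:macros}(c), the regions $B^r$ and $B^{r+1}$ thus have the same first $i$ factors. It follows that $(p,q)\in B^r$, so this state is reachable and live. It also follows that $\dst(a_{r+1})\notin B^r_i$. Moreover, $a_{r+1}$ is applicable at $(p,q)$, because it does not constrain the suffix.

Hence $a_{r+1}$ met the first two requirements for membership in $E$ already in round $r$. An action of larger index was chosen, so the test rejected $(B^r\cap\pre(a_{r+1}))[a_{r+1}]$. This region contains $(p',q)$, which is therefore dead.

Let $(p_b,p'_b,q_b)$, for $b=1,\dots,h$, be the triples obtained from the successive descents to $i$, and put $p_{h+1}=p'_h$. The plan under construction passes through these prefixes in order, so $p_b\leadsto p'_b\leadsto p_{b+1}$. Since $(p'_b,q_b)$ is dead, so is $(p_{b+1},q_b)$. We have a ladder of length $h$, and the claim is proved.

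The descents divide the sequence $\ind(a_1),\ind(a_2),\dots$ into at most $(n-1)\ell+1$ non-decreasing runs. During consecutive rounds with the same index $j$, the graph $G_j$ does not change, by Lemma~\ref{lem:macros}(c). Each of these rounds moves variable $j$ along an arc of $G_j$ out of its strongly connected component. This can happen at most $d-1$ times in a row. A run thus has length at most $n(d-1)$. Counting the final round, there are at most
\[
((n-1)\ell+1)\,n(d-1)+1\le n^2d(\ell+1)
\]
rounds. The size bound follows from Lemma~\ref{lem:macros}(a), and the cost of a round can be read off the pseudocode.
\end{pf}

An exact test always exists, although it may be expensive. So Theorem~\ref{thm:ladder} and Lemma~\ref{lem:cover} give a purely structural statement.

\begin{corollary}
If the reachable dead states of a solvable instance are covered by $g$ dead regions, then the instance has a macro plan of size $O(n^4d^2(g+1))$.
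\end{corollary}

\section{Examples}

We now exhibit domains whose dead ends are visible in small projections. Section~\ref{sec:width} turns this property into an efficient test.

\begin{definition}
An instance is \emph{$k$-local} if every dead step region is dead in the projection onto some set of at most $k$ variables.
\end{definition}

\paragraph{One-way Logistics.}
We begin with a small illustration in which the variables have large domains.

\begin{domain} (One-way Logistics)
A single truck drives along the arcs of an arbitrary directed road map. Each package is at a location or in the truck, and can be loaded or unloaded at the truck's location. There is one variable for the truck and one for each package. The goal gives each package a destination.
\end{domain}

\begin{prop}\label{prop:logistics}
Every instance of One-way Logistics is $3$-local.
\end{prop}

\begin{pf}
In a given state, an undelivered package \emph{needs} its destination, and also its present location unless it is in the truck. The state is live exactly when the following hold on the map: the truck can reach every needed location; of any two needed locations, one can be reached from the other; and each undelivered package outside the truck has a path to its destination. For sufficiency, visit the relevant strongly connected parts of the map in order, first loading and then unloading in each. A violation involves at most two packages. So each dead state is dead in a projection onto the truck and at most two packages.

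Let $Y[a]$ be a dead step region. In $Y$, the truck ranges within one strongly connected part $C$ of the map. Each package either has a single location outside $C$, or ranges over locations in $C$ and possibly the truck.

If $a$ does not drive out of $C$, then it can be undone. The states of $Y[a]$ are then reachable from one another, and a projection that exposes one exposes them all.

If $a$ drives out of $C$, choose $t\in Y[a]$ by putting each package at its destination if possible, and otherwise in the truck if possible. An undelivered package left in $C$ is lost. So in any projection containing the truck, $t$ is live if any state of $Y[a]$ is. A projection that exposes $t$ therefore exposes $Y[a]$.
\end{pf}

\paragraph{Towers of Hanoi and its relatives.}
In \emph{Towers of Hanoi}, a disc can obstruct another disc but is never needed to help it. The following definition isolates this feature.

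\begin{domain} (Rule systems)
A \emph{rule system} $\mathcal R$ has a finite set $Q$ of positions, a finite set $\Lambda$ of relations, and finitely many rules. A rule consists of two positions $e,e'$ and a non-empty set $Q_\lambda\subseteq Q$ for each $\lambda\in\Lambda$.

A \emph{layout} is a finite set of pieces, with a relation $\lambda(y,x)\in\Lambda$ for each ordered pair of distinct pieces. An instance of $\mathcal R$ on a layout has one variable with domain $Q$ for each piece. For each piece $x$ and each rule, an action moves $x$ from $e$ to $e'$ provided that every other piece $y$ has its position in $Q_{\lambda(y,x)}$. The initial state and the goal are arbitrary.
\end{domain}

A partial order is a layout whose relations are \emph{smaller}, \emph{larger} and \emph{incomparable}. We call a rule system with these relations a \emph{size puzzle} if its rules place restrictions only on smaller pieces. Its instances on partial orders have acyclic causal graphs.

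\emph{Towers of Hanoi} is the size puzzle in which $Q$ is the set of pegs, and a move from $e$ to $e'$ requires all smaller discs to avoid $e$ and $e'$. Deleting rules gives one-way transfers. Enlarging $Q$ lets a disc have one of finitely many kinds, or a bounded amount of wear.

An \emph{embedding} of layouts is an injection of pieces that preserves the relations. If the pieces carry labels, it must preserve these too.

\begin{definition}
A family of layouts is \emph{well-quasi-ordered with labels} if it is closed under deleting pieces and the following holds: in every infinite sequence of its members, labelled from one finite set, some member embeds into a later one.
\end{definition}

\begin{theorem}\label{thm:local}
Let $\mathcal R$ be a rule system, and let $\mathcal F$ be a family of layouts that is well-quasi-ordered with labels. There is a constant $k$ such that every instance of $\mathcal R$ on a layout in $\mathcal F$ with an acyclic causal graph is $k$-local.
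\end{theorem}

\begin{pf}
Given a region $X$ and a goal, label each piece $x$ by the pair $(X_x,\goal_x)$. There are finitely many such labels. Call the labelled layout \emph{stuck} if $X$ is dead.

The projection onto a set $W$ of pieces is exactly the instance of $\mathcal R$ on the layout restricted to $W$. It therefore suffices to bound the size of the \emph{minimal} stuck layouts in $\mathcal F$, those with no stuck proper restriction.

If there were no bound, there would be an infinite sequence of minimal stuck layouts of strictly increasing size. One of them would embed into a later one. Its image would be a stuck proper restriction of the later one, a contradiction.
\end{pf}

A broad source of such families is the following construction, a directed version of the partite cographs of~\cite{gh12}. Fix a finite set of \emph{sorts}. A layout is \emph{built by joins} if it can be obtained from single pieces, each with a permanent sort, by repeating this operation: take the disjoint union of a left and a right layout, and set $\lambda(x,y)$ and $\lambda(y,x)$, for $x$ on the left and $y$ on the right, as a function of their two sorts. The function may differ from one join to the next.

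One sort suffices for the \emph{series-parallel orders}. In these, each join makes all left pieces smaller than all right pieces, or makes the two sides incomparable. They include linear orders and the ancestor and descendant orders of forests.

\begin{lemma}\label{lem:joins}
For fixed finite sets of sorts and relations, the layouts built by joins are well-quasi-ordered with labels.
\end{lemma}

\begin{pf}
The family is closed under deleting pieces. Represent a labelled member by its ordered binary tree of joins. Mark each leaf with its sort and label, and each inner node with its function. There are finitely many marks.

Kruskal's theorem~\cite{k60} states that, in any infinite sequence of finite ordered trees marked from a finite set, some tree maps injectively into a later one, preserving marks, least common ancestors and left-to-right order. Here such a map sends leaves to leaves. The relations between two leaves depend only on their sorts, their order and the mark of their least common ancestor. So the map gives an embedding of labelled layouts.
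\end{pf}

\section{Width}\label{sec:width}

We now define a domain-independent test and the associated width, and apply them to the examples.

Fix $k$ with $0\le k\le n$. For each set $W$ of $k$ variables, we maintain a set $L_W$ of assignments to $W$. A region \emph{passes} if, for every $W$, it contains a state whose restriction to $W$ lies in $L_W$.

{\small
\begin{verbatim}
prepare_test(k)
{
  for all sets W of k variables
    L_W := the restrictions to W of the goal states;

  do  {
    for all W, all assignments w to W, and all actions a  {
      Y := the states in pre(a) that agree with w;
      if(Y is not empty  AND  Y[a] passes)  add w to L_W;
    }
  }
  while(some L_W has grown)
}
\end{verbatim}
}

The sets $Y$ and $Y[a]$ are regions, and are stored factor by factor. The \emph{$k$-test} accepts the regions that pass when this procedure has finished.

\begin{definition}
The \emph{dead-end width} of $\Pi$ is the least $k$ for which the $k$-test is exact for $\Pi$.
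\end{definition}

The next proposition shows that the width is at most $n$. It also gives two sufficient conditions for small width that do not mention the test.

\begin{prop}\label{prop:test}
\begin{enumerate}
\item[(a)] The $k$-test accepts every live region. In particular, an instance with no reachable dead state has width $0$.
\item[(b)] A $k$-local instance has width at most $k$.
\item[(c)] If every dead region is contained in a dead region that constrains at most $k$ variables, then the width is at most $k$.
\end{enumerate}
\end{prop}

\begin{pf}
Every instance is $n$-local, so we may assume $k\le n$ throughout.

(a) We show that each live state $t$ passes, by induction on its distance to the goal. Goal states pass from the start. Suppose that $t[a]$ passes. For any $W$, the region $Y$ formed from $w=t\restrict W$ and $a$ contains $t$. So $Y[a]$ passes, and $w\in L_W$.

(b) We show that each $w\in L_W$ is live in the projection onto $W$. This is true initially. When $w$ is added, all states of $Y[a]$ have the same restriction $w'$ to $W$, and $w'$ is already in $L_W$. Either $w'=w$, or the projected action $a$ leads from $w$ to $w'$. Thus the property is preserved. It follows that a region which is dead in a projection onto at most $k$ variables does not pass.

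(c) We show that each $w\in L_W$ is the restriction of a live state. This is true initially. While it holds, no dead region $X$ passes. Indeed, $X$ lies in a dead region $X'$ that constrains only variables in some $k$-set $W$. If $X$ passed, some live state would agree on $W$ with a state of $X$, and would then lie in $X'$.

So whenever $w$ is added, $Y[a]$ is live. Then $Y$ contains a live state, whose restriction is $w$. The property is preserved, and at the end no dead region passes.
\end{pf}

\begin{theorem}\label{thm:width}
On an instance of dead-end width $k$, the following algorithm returns a macro plan, or correctly reports that no plan exists, in time $(nd)^{3k}\cdot\mathrm{poly}(n,d,m)$. The macro plan has size $O(n^{k+4}d^{k+2})$.
\end{theorem}

{\small
\begin{verbatim}
solve_by_width()
{
  for j = 0, 1, ..., n  {
    prepare_test(j);
    run solve(j-test) for at most n^2 d ((nd)^j + 1) rounds;
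    if(it returned a macro plan or "no plan")  return that answer;
  }
}
\end{verbatim}
}

\begin{pf}
Any macro plan returned is correct. By Proposition~\ref{prop:test}(a), so is the answer ``no plan''. We show that an answer is given at stage $j=k$ at the latest.

If $\Pi$ is unsolvable, the $k$-test rejects $\{\init\}$. Suppose that $\Pi$ is solvable, and put $K=(nd)^k$. Each reachable dead state $t$ forms a step region and is rejected. So $w=t\restrict W$ is missing from $L_W$ for some $W$. By Proposition~\ref{prop:test}(a), the region of all states that agree with $w$ is dead. There are at most $K$ pairs $(W,w)$, so Lemma~\ref{lem:cover} gives $\ell(\Pi)\le K$. By Theorem~\ref{thm:ladder}, a macro plan is found within the permitted number of rounds.

At every stage up to $k$ there are $O(n^2dK)$ rounds, each adding $O(n^2d)$ to the size of the macro plan. This gives the size bound. One test scans at most $K$ stored assignments. The preparation makes at most $K+1$ sweeps, each with at most $Km$ tests, and \texttt{solve} makes $O(n^2dK(m+nd))$ tests. This gives the time bound.
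\end{pf}

It matters that the width refers to step regions. Local recognition of dead \emph{states} would not suffice for a polynomial-time algorithm, unless $\mathrm P=\mathrm{NP}$. To see this, take a 3-CNF formula and let its variables be flipped freely until a lock is irreversibly closed. After that, a flag for each clause can be raised if one of its literals is true. The goal is to raise all flags. The causal graph is acyclic. If the formula is satisfiable, every dead state is dead in a projection onto five variables. Yet any macro plan yields a satisfying assignment, by finding the last action that writes each variable.

\paragraph{One-way Logistics.}
By Propositions~\ref{prop:logistics} and~\ref{prop:test}, all instances have width at most $3$.

\paragraph{Towers of Hanoi and its relatives.}

\begin{theorem}\label{thm:puzzles}
Fix a rule system and a family of layouts that is well-quasi-ordered with labels. The instances with acyclic causal graphs have bounded dead-end width, and \texttt{solve\_by\_width} handles them in polynomial time. In particular, this holds for every fixed size puzzle on all series-parallel orders, with arbitrary initial states and goals.
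\end{theorem}

\begin{pf}
Combine Theorem~\ref{thm:local}, Proposition~\ref{prop:test}(b) and Theorem~\ref{thm:width}. For the last statement, use Lemma~\ref{lem:joins}.
\end{pf}

The algorithm sees only the ground instance, and is given neither the rules nor the layout. The degree of its polynomial may depend on the puzzle. On linear orders, this dependence disappears if the test may depend on the puzzle.

\begin{theorem}
For every fixed size puzzle there is an algorithm that, given an instance with $n$ linearly ordered pieces, returns a macro plan or reports that none exists in $O(n^4)$ steps.
\end{theorem}

\begin{pf}
Number the pieces by increasing size, and write a region and a goal as the word $(X_1,\goal_1)\cdots(X_n,\goal_n)$. Plans survive the deletion of pieces, so the set of words with $X$ live is closed under taking subsequences. Every such language over a finite alphabet is regular~\cite{h52,h69}.

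A deterministic automaton for it, with $h$ states, is an exact test running in linear time. By Lemma~\ref{lem:cover}, the prefixes of a ladder lead to distinct states of this automaton, so $\ell(\Pi)<h$. Apply Theorem~\ref{thm:ladder} with $d$ and $h$ constant and $m=O(n)$.
\end{pf}

\section{Lower Bounds}\label{sec:lower}

We show that the restriction on components and the dependence on the width are both needed. In this section, components are no longer merged into single variables.

An action \emph{reads} a variable if its precondition permits just one value of it. A \emph{segment} of a plan is a block of at least two consecutive actions. Its \emph{interior states} are those between two of its actions. The next lemma adapts the usual way of counting substrings in a grammar~\cite{cl05}.

\begin{lemma}\label{lem:count}
Suppose that every action reads the variables it writes, and let $U$ be a set of variables. Suppose that a solution has $M$ segments, each of which reads every variable in $U$, and that no assignment to $U$ occurs in interior states of two of them. Then every macro plan expanding to this solution has size at least $M$.
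\end{lemma}

\begin{pf}
A sequence of actions that reads $v$ determines the value of $v$ at every point of any execution of it. The first action reading $v$ gives the starting value, since no earlier action writes $v$. The postconditions give the later values.

In the expansion tree of the macro plan, take the lowest occurrence of a macro that covers a given segment. Some boundary between two consecutive entries of its definition falls in the interior of the segment. This macro reads all of $U$, so the assignment to $U$ at that boundary is the same in all of its occurrences. Different segments therefore give different boundaries in the list of definitions. The number of these boundaries is at most the size.
\end{pf}

\paragraph{Causal graphs.}

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal G$ be a set of directed graphs without loops. Consider the instances whose causal graph is in $\mathcal G$, with no bound on domain sizes.
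\begin{enumerate}
\item[(a)] If the components of the graphs in $\mathcal G$ have bounded size, then for each fixed $k$ the instances of dead-end width at most $k$ are handled in polynomial time by \texttt{solve\_by\_width}.
\item[(b)] Otherwise, no polynomial in the input size bounds the size of the smallest macro plans, even for instances in which every state is live.
\end{enumerate}
\end{theorem}

\begin{pf}
In case (a), $d$ and $m$ are polynomial in the input size, and Theorem~\ref{thm:width} applies.

For (b), let $G\in\mathcal G$ have a component $C$ with $c\ge2$ vertices, and let $N\ge3$ be odd. We build a counter driven by a token ring in the style of Dijkstra~\cite{d74}.

Choose a closed walk $v_0,v_1,\dots,v_{T-1},v_0$ that visits all of $C$. For each $i<T$, place a \emph{station} $i$ at $v_i$, with a phase bit $f_i$ and a carry bit $g_i$. The value of a variable $v\in C$ consists of a digit in $\{0,\dots,N-1\}$ and the bits of all its stations.

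Station $0$ is enabled if $f_0=f_{T-1}$. Station $i>0$ is enabled if $f_i\ne f_{i-1}$. When a station fires, it flips its phase and receives a carry, which is $1$ for station $0$ and $g_{i-1}$ for station $i>0$. The first station at each vertex adds the received carry to the digit there, modulo $N$, and stores the overflow in $g_i$. Any other station copies the received carry to $g_i$.

There is one action for each station and each enabling pair of values of its vertex and the preceding vertex on the walk. These actions create only arcs of $G$.

Give each vertex outside $C$ a Boolean variable, with two actions that flip it freely. For each arc $(u,v)$ of $G$ still missing from the causal graph, add a copy of an action writing $v$ that also reads $u$. This does not change the possible transitions, and the causal graph is now exactly $G$.

Initially all digits and bits are zero. Starting from any state with equal phases, the stations can only fire in cyclic order. Each \emph{lap} flips all phases and adds one, modulo $N^c$, to the number formed by the digits. The goal is the assignment to $C$ reached from $\init$ after $N^c-1$ laps.

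Every state is live. Go through stations $1,\dots,T-1$ in order and fire each one that is enabled; this makes all phases equal. Since $N^c$ is odd, further laps produce every combination of a common phase and a counter value. The carries after a lap are determined by the counter value, so the goal is reached.

Every solution performs the first $N^c-1$ laps, and each lap reads all of $C$. The evolution of $C$ from $\init$ is deterministic and reaches the goal, so no assignment to $C$ is repeated before the goal. By Lemma~\ref{lem:count}, every macro plan has size at least $N^c-1$.

For fixed $G$, the instance has domains of size $O(N)$ and has $O(N^2)$ actions. Its size is thus bounded by a polynomial in $N$ whose degree does not depend on $G$. Since $c$ can be arbitrarily large, (b) follows.
\end{pf}

Acyclicity cannot be dropped from Theorem~\ref{thm:puzzles} either.

\begin{prop}
There is a rule system with six positions that has, for every $n$, an instance on $n$ linearly ordered pieces in which every state is live and every macro plan has size at least $3^n-2$.
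\end{prop}

\begin{pf}
A position is a peg in $\{1,2,3\}$ together with a mark in $\{0,1\}$. A disc may flip its mark at any time. The usual Hanoi moves between pegs $1$ and $2$ are allowed when all marks are $0$, and those between pegs $2$ and $3$ when all marks are $1$. There are no other moves. The task is to take all discs from peg $1$ to peg $3$.

Ignoring marks, the graph of the $3^n$ configurations is connected, by Lemma~\ref{lem:macros}. Each configuration has exactly one move of each of the two kinds, except for the initial and final ones, which have only one move. So the graph is a path along which the two kinds alternate. As marks can be flipped freely, every state is live.

For each of the $3^n-2$ inner configurations, a solution has a segment that enters it by one kind of move, flips marks, and leaves by the other kind. Every mark must be flipped in between, so the segment reads every variable. Apply Lemma~\ref{lem:count}.
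\end{pf}

\paragraph{The exponent.}
Taking $N\ge k$ in the next theorem shows that the bound $(nd)^{O(k)}$ on the size of macro plans is optimal up to the constant in the exponent.

\begin{theorem}\label{thm:exponent}
For all $k\ge1$ and $N\ge2$, there is a solvable instance with an acyclic causal graph and $2k+1$ variables, hence of dead-end width at most $2k+1$, in which every macro plan has size at least $N^k/2$. It has domains of size at most $\max(2k,2N+1)$ and $O(kN^2)$ actions.
\end{theorem}

\begin{pf}
The variables, in causal order, are $y_1,\dots,y_k,z_0,z_1,\dots,z_k$. Their values are consecutive integers starting from $0$. The variable $z_0$ has $2k$ values, $z_k$ has $2N+1$, and the others have $2N$. All start at $0$, and the goal is $z_k=2N$.

Each action advances one variable by one. All variables except $y_1$ and $z_k$ wrap around. The requirements are as follows, with a separate action for each permitted value of the variable consulted.

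\begin{itemize}
\item $y_1$ advances freely. For $i>1$, $y_i$ advances from a value below $N$ if $y_{i-1}$ is even, and from any other value if $y_{i-1}$ is odd.

\item $z_0$ advances from $r$ by reading $y_{1+(r\bmod k)}$. Any value is permitted, except that $y_k$ must be even when $r=k-1$ and odd when $r=2k-1$.

\item For $i\ge1$, $z_i$ advances from an even value if $z_{i-1}$ is at its midpoint, and from an odd value if $z_{i-1}=0$. The midpoint is $k$ for $z_0$ and $N$ for the others.
\end{itemize}

For $i>1$, the variable $y_i$ can advance $N$ times for each successive value of $y_{i-1}$. So $y_k$ can pass through at least $2N^k$ successive values of alternating parity, which lets $z_0$ complete $N^k$ revolutions. Each pair of steps of $z_i$ requires, and is made possible by, one revolution of $z_{i-1}$. Hence the instance is solvable, and in every solution $z_0$ completes at least $N^k$ revolutions.

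Let $U=\{y_1,\dots,y_k\}$. Once the assignment to $U$ changes, it never returns. Otherwise, the least $y_i$ that moved in between would make a full revolution. This is impossible for $y_1$, and for $i>1$ it requires $y_{i-1}$ to move.

Each revolution of $z_0$ reads all of $U$, and $y_k$ changes during it. So the first, third, fifth, \dots\ revolutions share no assignment to $U$. Lemma~\ref{lem:count} gives the bound.
\end{pf}

\end{document}
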